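\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\wor}{\mathrm{wor}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\CSP}[2]{\mathsf{#1\,CSP\!-\!#2}}

\begin{document}

\title{Deriving the alphabet reduction for $k$-CSPs from a single cancellation identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
\noindent
Culus and Toulouse showed that, for fixed integers $q>p\geq k\geq 2$, $\CSP{k}{q}$ reduces to $\CSP{k}{p}$ while keeping a fraction at least $2(k!)/(2q-2p+k)^k$ of the differential approximation guarantee. Their proof builds pairs of arrays by induction on $q$ and analyzes them through binomial identities and recurrences.

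We give a short proof of this theorem, with the same exact constants. The rows of the arrays are written down directly. Their correctness follows by pairing terms of opposite signs, and their number by a direct count.

The same identity yields the guarantees of Culus and Toulouse for Hamming balls of radius $k$, and shows that their bound is tight when $p=k$. A separate short argument recovers the order of magnitude of their bounds for a random assignment, with the exponent $\lfloor k/2\rfloor$ for all fixed $q,k\geq2$, but with a non-explicit constant.
\end{abstract}
\hrule

\section{Introduction}

An instance $I$ of the {\em Constraint Satisfaction Problem} $\CSP{k}{q}$ has $n$ variables over the alphabet $\Sigma_q=\{0,1,\ldots,q-1\}$. It asks to optimize
$$v(I,x)=\sum_{i=1}^m w_iP_i(x_{J_i}),\qquad x\in\Sigma_q^n,$$
where each weight $w_i$ is positive and each constraint $P_i$ is a real-valued function of a set $J_i$ of at most $k$ variables. Since the $P_i$ can be negated, we always maximize.

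\subsection{Approximation measures}

Let $\opt(I)$ and $\wor(I)$ be the largest and smallest values of $v(I,\cdot)$, which we assume to be different. The {\em differential ratio} of a solution $x$ is
$$\frac{v(I,x)-\wor(I)}{\opt(I)-\wor(I)},$$
and the denominator is the {\em diameter} of $I$. For $\rho\in(0,1]$, a solution of ratio at least $\rho$ is {\em $\rho$-approximate}. A problem is {\em $\rho$-approximable} if such solutions can be found in polynomial time.

\subsection{Differential approximability of CSPs and alphabet reduction}

Culus and Toulouse \cite{CT24}, extending \cite{CT18}, compare alphabets of different sizes by means of the following designs. An {\em array} is a finite multiset of words, called its {\em rows}, and $\iota$ denotes the word $(0,1,\ldots,q-1)$.

\begin{definition}[\cite{CT24}]\label{def-arpa}
Let $1\leq k\leq p\leq q$. A {\em $(q,p)$-alphabet reduction pair of arrays} (ARPA) {\em of strength $k$} consists of two arrays $\Psi,\Phi$ with rows in $\Sigma_q^q$ such that:
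\begin{enumerate}
\item $\iota$ is a row of $\Phi$;
\item no row of $\Psi$ uses more than $p$ distinct symbols;
\item on any $k$ columns, $\Psi$ and $\Phi$ project to the same multiset.
\end{enumerate}
Write $R$ for the common number of rows and $R^*$ for the multiplicity of $\iota$ in $\Phi$. The supremum of $R^*/R$ over all such pairs is $\gamma(q,p,k)$.
\end{definition}

Taking $\Psi=\Phi=\{\iota\}$ gives $\gamma(q,q,k)=1$. For $q>k$, put
\begin{equation}\label{eq-R}
R(q,k):=\frac12\left(1+\sum_{r=0}^k\binom qr\binom{q-1-r}{k-r}\right).
\end{equation}
Our subject is the alphabet reduction theorem of \cite[Section 3]{CT24}.

\begin{theorem}[\cite{CT24}]\label{thm-main}
Let $1\leq k\leq p<q$ be fixed integers.
\begin{enumerate}
\item[(i)] Every instance of $\CSP{k}{q}$ has a $\gamma(q,p,k)$-approximate solution that uses at most $p$ symbols. If $\CSP{k}{p}$ is $\rho$-approximable, then $\CSP{k}{q}$ is $\rho\,\gamma(q,p,k)$-approximable, using $\binom qp$ calls to the algorithm for $\CSP{k}{p}$.
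\item[(ii)] $\gamma(q,p,k)\geq\gamma(q-p+k,k,k)\geq 1/R(q-p+k,k)$.
\item[(iii)] If $k\geq2$, then $1/R(q-p+k,k)\geq 2(k!)/(2q-2p+k)^k$.
\end{enumerate}
\end{theorem}

For example, Nesterov's result \cite{N98} that $\CSP{2}{2}$ is $(2-\pi/2)$-approximable then gives the ratio $(2-\pi/2)/(q-1)^2$ for $\CSP{2}{q}$.

\subsection{Outline}

$\bullet$ Section~\ref{sec-reduc} proves Theorem~\ref{thm-main} without using any outside result. The difficulty lies in part (ii), which we read off from one identity (Lemma~\ref{lem-id}).

$\bullet$ Section~\ref{sec-balls} deduces from this identity the bounds of \cite{CT24} for Hamming balls of radius $k$, with the same constants.

$\bullet$ Section~\ref{sec-average}, which is independent of the other two, treats the remaining topic of \cite{CT24}, the differential ratio of a random assignment.

The refinements given in \cite{CT24} for special families of constraints are not considered here.

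\subsection{Conventions and notations}

The coordinates of a word $u\in\Sigma_q^q$ are indexed by $\Sigma_q$, and $\Fix(u):=\{j:u_j=j\}$. The bracket $[\mathcal{P}]$ is 1 if the statement $\mathcal P$ holds, and 0 otherwise.

A real function on words of a given length over $\Sigma_q$ is {\em $k$-local} if it is a sum of functions that each depend on at most $k$ coordinates. Every $k$-local function is a linear combination of the {\em monomials}
\begin{equation}\label{eq-mono}
u\mapsto\prod_{j\in J}[u_j=a_j],\qquad |J|\leq k,\quad a_j\neq0\text{ for all }j\in J.
\end{equation}
To see this, expand each summand into products of indicators and replace $[u_j=0]$ by $1-\sum_{a\neq0}[u_j=a]$.

\section{Reducing the alphabet size}\label{sec-reduc}

\subsection{Previous related works and preliminary remarks}

Charikar, Makarychev and Makarychev \cite{CMM09} restrict variables to smaller alphabets in order to transfer standard approximation guarantees. For the differential ratio, the link with ARPAs is due to \cite{CT24}. We keep that short argument (Proposition~\ref{prop-link}), as well as the padding that reduces $p>k$ to $p=k$ and the final use of the inequality of means.

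What we replace is the construction and analysis of the arrays. In \cite{CT24}, columns are added one at a time, and each new column is repaired by layers of rows with binomial multiplicities. The verification is a case analysis ending in an alternating binomial identity, itself proved by induction. The rows are then counted and estimated through recurrences for the sum in \eqref{eq-R}. The companion paper \cite{CT24b} quotes the resulting bound and proves it optimal for $p=k$. It also gives a more general construction, which starts from a regular pair of Boolean arrays and distributes each Boolean row among several words, with weights that are quotients of binomial coefficients.

Our proof needs no induction, no evaluation of a binomial sum, and no auxiliary Boolean design. It combines three known ideas. Filling the coordinates outside a set $S$ with $\min S$ occurs in \cite[Section 4]{CT24b}. The vanishing of an alternating sum along an unused coordinate is the usual mechanism of inclusion--exclusion (see {\em e.g.} \cite{KSWW10}). Finally, the intervals $t(S)\subseteq J\subseteq S$ below are those of the lexicographic shelling of a uniform matroid \cite{B92}. We prove the little we need about them.

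\subsection{Connection to combinatorial designs}

For a $p$-subset $T$ of $\Sigma_q$, let $I(T)$ be the restriction of $I$ to $T^n$. After renaming the symbols, it is an instance of $\CSP{k}{p}$.

\begin{proposition}[\cite{CT24}]\label{prop-link}
Let $(\Psi,\Phi)$ be a $(q,p)$-ARPA of strength $k$, and let $\mathcal T$ be a family of $p$-subsets of $\Sigma_q$ such that each row of $\Psi$ has all its symbols in some $T\in\mathcal T$. Let $I$ be an instance of $\CSP{k}{q}$. If $x(T)$ is $\rho$-approximate on $I(T)$ for each $T\in\mathcal T$, then the best $x(T)$ is $\rho R^*/R$-approximate on $I$.
\end{proposition}

\begin{proof}
Let $x^*$ be optimal, and put $f(u):=v(I,(u_{x^*_1},\ldots,u_{x^*_n}))-\wor(I)$ for $u\in\Sigma_q^q$. This function is non-negative and $k$-local, and $f(\iota)$ is the diameter of $I$. Hence
$$R^*f(\iota)\leq\sum_{u\in\Phi}f(u)=\sum_{u\in\Psi}f(u)\leq R\max_{T\in\mathcal T}\big(\opt(I(T))-\wor(I)\big).$$
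Since $\wor(I(T))\geq\wor(I)$, we also have $v(I,x(T))-\wor(I)\geq\rho\,(\opt(I(T))-\wor(I))$.
\end{proof}

A given ARPA thus requires at most $\min\{R,\binom qp\}$ calls. The family of all $p$-subsets suits every ARPA at once, which proves Theorem~\ref{thm-main}(i); its first assertion is the case $\rho=1$.

\subsection{A lower bound for $\gamma(q,p,k)$}

Let $1\leq k<q$. For a $k$-subset $S$ of $\Sigma_q$, let $t(S)$ be the part of $S$ that lies above its first gap:
$$t(S):=\{j\in S: j>\min(\Sigma_q\setminus S)\}.$$
Thus $0\notin t(S)$, and $t(S)=S$ if $0\notin S$. Call $(S,A)$ {\em admissible} if $|S|=k$ and $A\subseteq t(S)$, and associate with it the word $w(S,A)\in\Sigma_q^q$ given by
$$w(S,A)_j:=\begin{cases}j&\text{if }j\in S\setminus A,\\ 0&\text{if }j\in A,\\ \min S&\text{if }j\notin S.\end{cases}$$
Table~\ref{tab-ex} lists these words for $q=4$ and $k=2$.

\begin{table}[t]
\centering
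$\begin{array}{c|c|l|l}
S&t(S)&\Psi\ (|A|\text{ even})&\Phi\ (\iota,\text{ and }|A|\text{ odd})\\\hline
&&&0123\\
\{0,1\}&\emptyset&0100&\\
\{0,2\}&\{2\}&0020&0000\\
\{0,3\}&\{3\}&0003&0000\\
\{1,2\}&\{1,2\}&1121,\ 1001&1021,\ 1101\\
\{1,3\}&\{1,3\}&1113,\ 1010&1013,\ 1110\\
\{2,3\}&\{2,3\}&2223,\ 2200&2203,\ 2220
\end{array}$
\caption{The words $w(S,A)$ and $\iota$ form a $(4,2)$-ARPA of strength 2, with $R(4,2)=9$ rows in each array.}\label{tab-ex}
\end{table}

\begin{lemma}\label{lem-id}
Every $k$-local function $f$ on $\Sigma_q^q$ satisfies
\begin{equation}\label{eq-id}
f(\iota)=\sum_{|S|=k}\ \sum_{A\subseteq t(S)}(-1)^{|A|}f(w(S,A)).
\end{equation}
\end{lemma}

\begin{proof}
By linearity, let $f$ be a monomial \eqref{eq-mono}. It depends only on the coordinates in $J$, and vanishes as soon as one of them is 0. Fix $S$ and consider the inner sum.

If some $j\in t(S)$ lies outside $J$, then adding $j$ to $A$ or removing it changes only coordinate $j$ of the word. This reverses the sign and preserves the value of $f$, so the inner sum is 0.

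Otherwise $t(S)\subseteq J$. A non-empty $A$ then puts a 0 in a coordinate of $J$, so the inner sum is $f(w(S,\emptyset))$. If $J\subseteq S$, this is $f(\iota)$. If $J\not\subseteq S$, then $0\in S$, because $S=t(S)\subseteq J$ would force $J=S$. So $w(S,\emptyset)$ is 0 on $J\setminus S$, and the inner sum is 0.

The inner sum is therefore $f(\iota)\,[t(S)\subseteq J\subseteq S]$. The condition says that $S$ contains $J$ and that every element of $S\setminus J$ is smaller than every symbol outside $S$. Exactly one $S$ satisfies it, namely $J$ together with the $k-|J|$ smallest symbols outside $J$.
\end{proof}

\begin{lemma}\label{lem-count}
For each $C\subseteq\Sigma_q$ of size $r\leq k$, exactly $\binom{q-1-r}{k-r}$ admissible pairs satisfy $S\setminus A=C$. In particular, there are $2R(q,k)-1$ admissible pairs.
\end{lemma}

\begin{proof}
Let $A$ be a $(k-r)$-subset of $\Sigma_q\setminus C$. The pair $(C\cup A,A)$ is admissible if and only if some symbol outside $C\cup A$ is smaller than every element of $A$. This means that $A$ avoids the smallest of the $q-r$ symbols outside $C$.
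\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(ii)]
First let $p=k$. For each admissible pair, put $w(S,A)$ in $\Psi$ if $|A|$ is even and in $\Phi$ if $|A|$ is odd. Add $\iota$ to $\Phi$. Lemma~\ref{lem-id}, applied to the indicator of any pattern on $k$ columns, gives condition 3 of Definition~\ref{def-arpa}. The arrays thus have the same number of rows, which is $R(q,k)$ by Lemma~\ref{lem-count}.

A row of $\Psi$ with $A=\emptyset$ uses only the $k$ symbols of $S$. Any other row of $\Psi$ has $|A|\geq2$, and its symbols lie in $(S\setminus A)\cup\{0,\min S\}$, a set of size at most $k$. Hence $(\Psi,\Phi)$ is an ARPA, and $\gamma(q,k,k)\geq1/R(q,k)$.

For $p>k$, take any $(q-p+k,k)$-ARPA of strength $k$ and append the $p-k$ symbols $q-p+k,\ldots,q-1$ to all its rows. The result is a $(q,p)$-ARPA of strength $k$ with the same $R$ and $R^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(iii)]
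It suffices to treat $p=k$. We have $2R(q,k)=1+\sum_S2^{|t(S)|}$. A set $S$ contributes $2^k$ if it avoids 0, and at most $2^{k-1}$ otherwise. The set $\{0,\ldots,k-1\}$ contributes only $1\leq2^{k-1}-1$, which leaves room for the additional 1. Therefore
$$2R(q,k)\leq2^k\binom{q-1}{k}+2^{k-1}\binom{q-1}{k-1}=\frac{2q-k}{k!}\prod_{i=1}^{k-1}(2q-2i)\leq\frac{(2q-k)^k}{k!},$$
since the factors $2q-2i$ have arithmetic mean $2q-k$.
\end{proof}

This completes the proof of Theorem~\ref{thm-main}.

\subsection{Concluding remarks}

{\bf{\em Tightness of the analysis.}}
Since $0\notin A$ and $\min S\in S$, every admissible pair satisfies
\begin{equation}\label{eq-fix}
\Fix(w(S,A))=S\setminus A.
\end{equation}
This leads to a short proof of the equality $\gamma(q,k,k)=1/R(q,k)$ of \cite{CT24b}, by means of an actual CSP instance.

\begin{proposition}
For $1\leq k<q$, there is an instance of $\CSP{k}{q}$ on which every solution using at most $k$ symbols has ratio at most $1/R(q,k)$. Consequently, $\gamma(q,k,k)=1/R(q,k)$.
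\end{proposition}

\begin{proof}
Let $g$ be the polynomial of degree at most $k$ with $g(r)=[k-r\text{ is even}]$ for $r=0,\ldots,k$. By the mean value theorem, $g'$ alternates in sign at $k$ points of $(0,k)$ and is positive at the last one. This accounts for all its roots, so $g\geq1$ on $[k,\infty)$.

Take $n=q$ and $v(I,u)=g(|\Fix(u)|)$, which is $k$-local. Its minimum is 0, attained when $|\Fix(u)|=k-1$. A word using at most $k$ symbols has at most $k$ fixed points, hence value at most 1. By \eqref{eq-id} and \eqref{eq-fix}, $v(I,\iota)$ is the number of admissible pairs with $|A|$ even, which is $R(q,k)$. The last assertion now follows from Theorem~\ref{thm-main}(i) and (ii).
\end{proof}

\section{Hamming balls of radius $k$}\label{sec-balls}

A function of degree $k$ on the Boolean cube is determined by its values on a ball of radius $k$, by M\"obius inversion (see {\em e.g.} \cite{GNSTW16}). The explicit formula used in \cite[Section 4]{CT24} is obtained there by following every row through the inductive construction. It is a special case of \eqref{eq-id}.

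\begin{theorem}[\cite{CT24}]\label{thm-ball}
Let $x,y$ be solutions of an instance $I$ of $\CSP{k}{q}$ at Hamming distance $\kappa>k\geq1$. For a set $C$ of coordinates on which they differ, let $x^C$ agree with $y$ on $C$ and with $x$ elsewhere. Then
$$v(I,y)=\sum_{r=0}^k(-1)^{k-r}\binom{\kappa-1-r}{k-r}\sum_{|C|=r}v(I,x^C).$$
Counted with multiplicity, $R(\kappa,k)$ terms have a plus sign and $R(\kappa,k)-1$ have a minus sign.
\end{theorem}

\begin{proof}
Index the $\kappa$ coordinates by $\Sigma_\kappa$. The function $f(u)=v(I,x^{\Fix(u)})$ on $\Sigma_\kappa^\kappa$ is $k$-local, and $f(\iota)=v(I,y)$. Apply \eqref{eq-id} and \eqref{eq-fix}, and group the terms by Lemma~\ref{lem-count}. The two signs correspond to the rows of $\Psi$ and to the rows of $\Phi$ other than $\iota$.
\end{proof}

\begin{corollary}
Let $I$ be an instance of $\CSP{k}{q}$ with $k\geq2$. Suppose that every solution is within distance $s$ of a set $Z$ of solutions, where $s\geq k$ is real. Let $v^+$ and $v^-$ be the largest and smallest values on the union $\mathcal B$ of the balls of radius $d\geq k$ centered in $Z$. With $L=(2s-k)^k/(2(k!))$, we have
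$$\frac{v^+-\wor(I)}{\opt(I)-\wor(I)}\geq\frac1L\qquad\text{and}\qquad\frac{v^+-v^-}{\opt(I)-\wor(I)}\geq\frac1{2L-1}.$$
\end{corollary}

\begin{proof}
Note that $L\geq k^k/(2(k!))\geq1$. Every value $v(I,y)$ is a sum of $R$ values on $\mathcal B$ minus a sum of $R-1$ such values, for some $R\leq L$. Indeed, $R=1$ works if $y\in\mathcal B$, and Theorems~\ref{thm-ball} and~\ref{thm-main}(iii) apply otherwise. Hence
$$\opt(I)\leq v^-+L(v^+-v^-)\qquad\text{and}\qquad\wor(I)\geq v^+-L(v^+-v^-).$$
The first inequality implies $\opt(I)\leq Lv^+-(L-1)\wor(I)$, which is the first claim. Subtracting the two inequalities gives the second.
\end{proof}

The choice $Z=\{x\}$, $s=n\geq k$ gives the bounds of \cite{CT24} for a single ball. Their bounds for the balls around the $q$ shifts $x+(a,\ldots,a)$ modulo $q$ follow with $s=(q-1)n/q$, the mean distance from any solution to these shifts. If this last $s$ is less than $k$, the balls cover all solutions and both ratios are 1.

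\section{The ratio of a random assignment}\label{sec-average}

An instance is {\em $\nu$-partite} if its variables can be colored with at most $\nu$ colors so that the variables of each constraint have distinct colors. Every instance is $n$-partite. The {\em average differential ratio} is the expected ratio of a uniformly random solution. An {\em orthogonal array of strength $k$} is a non-empty array whose projection on any $k$ columns is uniform.

The first part of the next theorem and its proof come from \cite[Section 2]{CT24}. That paper then uses arrays from coding theory to obtain bounds of order $\nu^{-\lfloor k/2\rfloor}$ if $q=2$ or $k=2$, and $\nu^{-(k-\lceil\log_bk\rceil)}$ otherwise, where $b\geq q$ is a prime power. The second part implies these orders of magnitude, but not the explicit constants of \cite{CT24}. The polynomial inequality behind it is due to Peled, Yadin and Yehudayoff \cite{PYY11}, following Benjamini, Gurel-Gurevich and Peled \cite{BGP12}. For fixed $q$ and $k$, we prove it directly.

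\begin{theorem}
Let $q,k\geq2$ and $\nu\geq k$. On a $\nu$-partite instance of $\CSP{k}{q}$, the average differential ratio is at least:
\begin{enumerate}
\item[(i)] the frequency of any row in any orthogonal array of strength $k$ with $\nu$ columns over $\Sigma_q$, and in particular $1/q^k$ if $\nu\leq k+1$;
\item[(ii)] $c/\nu^{\lfloor k/2\rfloor}$, where $c>0$ depends only on $q$ and $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an optimal solution. For $u\in\Sigma_q^\nu$, let $f(u)$ be the ratio of the solution obtained from it by adding $u_j$ modulo $q$ to the variables of color $j$, for each $j$. Then $f$ is $k$-local and non-negative, and $f(\mathbf 0)=1$. If $U$ is uniform on $\Sigma_q^\nu$, each constraint receives a uniform input, so the average differential ratio is $\mu:=\mathbb E f(U)$.

(i) Translate the array so that the given row is $\mathbf 0$, and note that the mean of $f$ over its rows is $\mu$. For $\nu=k+1$, use the $q^k$ words whose sum is 0 modulo $q$.

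(ii) Let $N$ be the number of zeros of $U$. Given $N=h$, a monomial \eqref{eq-mono} has expectation $(q-1)^{-|J|}\binom{\nu-h}{|J|}/\binom{\nu}{|J|}$. So there is a polynomial $G(z)=\sum_{j=0}^k b_jz^j$ such that
$$\mathbb E(f(U)\mid N)=G(Y_\nu)\geq0,\qquad\text{where }Y_\nu:=(N-\nu/q)/\sqrt\nu.$$

There is a constant $K=K(q,k)$ such that, for all $\nu\geq k$, every polynomial $H$ of degree at most $k$ has coefficients of absolute value at most $K\,\mathbb E|H(Y_\nu)|$. Otherwise, normalizing and passing to a subsequence, we get $H_i\to H\neq0$ and $\mathbb E|H_i(Y_{\nu_i})|\to0$, with $\nu_i$ either constant or tending to infinity. Then $Y_{\nu_i}$ converges in law to some $Y$, and $H(Y)=0$ almost surely. But $H$ has at most $k$ roots, whereas $Y$ either takes more than $k$ values or, by the central limit theorem, is a non-degenerate Gaussian.

Hence $|b_j|\leq K\mu$ for all $j$. Put $z=\sqrt\nu/q$. The cases $N=\nu$ and $N=0$ give $G((q-1)z)=1$ and $G(-z)\geq0$, so
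$$1\leq G((q-1)z)+(q-1)^kG(-z).$$
For odd $k$, the terms of degree $k$ on the right cancel. For either parity, the right side is thus $O(\mu\,\nu^{\lfloor k/2\rfloor})$, with a constant depending only on $q$ and $k$.
\end{proof}

\section{Conclusions and future research directions}

{\bf{\em Combinatorial designs and CSPs.}}
The sum in \eqref{eq-R} counts the admissible pairs $(S,A)$. Sorting their words by the parity of $|A|$ gives an optimal ARPA for $p=k$, and keeping only their fixed points gives the formula for Hamming balls.

\medskip\noindent
{\bf{\em Larger target alphabets.}}
For $p>k$, the bound of Theorem~\ref{thm-main}(ii) is not optimal in general, and \cite{CT24b} expresses $\gamma(q,p,k)$ as the value of a linear program. It would be interesting to describe optimal arrays for these parameters as directly as for $p=k$.

\end{document}
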